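\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tm}{\tau_{\max}}

\begin{document}

\title{Adaptive Formation Control of Uncertain High-order Agents with Unified Relative Error Performance: A Necessary and Sufficient Graph Condition for Local Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Zhao, Song, and Xie gave an adaptive formation controller that keeps each relative error inside its own prescribed bound on three families of sensing graphs: connected undirected graphs, directed trees, and directed cycles. We determine all graphs on which this is possible. The agents are scalar integrator chains of order $n\ge2$ with matched parametric uncertainty. They measure their own and their neighbors' states exactly over a fixed, weakly connected digraph, and the bound on an edge is given only to the agent that senses it. We prove that: 1) if every strong component senses at most one agent outside itself, then one controller, using no communication and no global information, enforces arbitrary asymmetric, one-sided, or global bounds from every initial state inside them, keeps all signals bounded, and reaches the formation asymptotically; 2) on every other digraph, no design in which information travels only along the edges works for all bounds; and 3) on every digraph containing a spanning tree, the same controller works on any compact set of admissible initial states and parameters if the agents share one sufficiently large gain, chosen from global data. The first result covers all strongly connected digraphs.
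\end{abstract}

\begin{IEEEkeywords}
Adaptive control, directed graphs, formation control, prescribed performance.
\end{IEEEkeywords}

\section{INTRODUCTION}
In formation control of multi-agent systems (MASs), each agent observes a few neighbors, and the team must settle into a given pattern. The transient often matters as much as the limit, since neighbors that drift too far apart lose sight of each other and neighbors that come too close collide. Funnel control \cite{ilchmann} and prescribed performance control \cite{ppc} express such requirements as time-varying bounds on an error.

Many designs for MASs bound the sum of the relative errors at each agent \cite{bech,nodewise}. Bounding every relative error separately is harder, because one input may then have to serve several constraints. On undirected graphs, the two ends of an edge can share this work. This setting has been treated for single and double integrators \cite{kara,macellari}, for heterogeneous agents of relative degree one on connected graphs \cite{edgewise}, and recently for distance-based formations of high-order agents on trees and minimally rigid graphs \cite{schaa}.

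Less is known for directed graphs. Restrepo \emph{et al.} \cite{restrepo} preserve edge constraints for first- and second-order agents on directed trees and directed cycles. The observers of \cite{zaccherini} bound individual estimation errors on directed networks, but they use communication and tighten the bounds by a factor that depends on the graph or its size. The closest work is that of Li, Zhao, Song, and Xie \cite{li}. Their Theorem~1 treats uncertain high-order agents and handles asymmetric, one-sided, and global bounds with one controller. It assumes that the graph is connected and undirected, a directed tree, or a directed cycle.

In both directed cases of \cite{restrepo,li}, every agent has at most one neighbor. This avoids the main difficulty of directed sensing. If an agent observes two others that do not observe it, and those two move apart, then no position satisfies both of its constraints. The agents that could prevent the violation do not see it coming. To our knowledge, it was not known whether this can be overcome on general strongly connected digraphs.

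We settle the question for the model, measurements, and performance bounds of \cite{li}. The contributions are as follows.
\begin{enumerate}
\item \textbf{All Strongly Connected Digraphs and More:} For agents of order $n\ge2$, Theorem~\ref{T1} gives all the conclusions of \cite[Theorem~1]{li} on every weakly connected digraph in which each strong component senses at most one outside agent. It holds for every initial state inside the bounds. The agents exchange no messages and know neither the graph nor its size.
\item \textbf{Exact Graph Condition:} Suppose that each bound is given only to the agent that senses the edge, and that information travels only along edges. Theorem~\ref{T2} shows that the condition is then necessary for handling all bounds, whatever the form of the controller.
\item \textbf{Semi-global Result on the Remaining Graphs:} On any digraph containing a spanning tree, Theorem~\ref{T3} recovers the conclusions on any compact set of admissible initial states and parameters. The agents must then share one number, which depends on that set, the graph, and the bounds.
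\end{enumerate}

Two mechanisms are combined. First, a two-time-scale consensus law shrinks all relative errors of a strong component by nearly the same factor when the gains in that component are large and close together. Second, an agent whose gain rises announces it through short pulses in its highest measured state. The pulses barely change its position, but its observers can read the gain from them.

Several ingredients come from earlier work. Separating adaptation from coordination by a local reference model follows \cite{mei}. Lemma~\ref{Lscale} is a matrix inequality of the type introduced in \cite{praly}. Factorized high-order consensus dynamics appear in \cite{hansson}, and the use of motion as a communication channel appears in \cite{ragh}. The proofs do not rely on the theorem of \cite{li}.

\emph{Notations:} $\|\cdot\|$ and $\|\cdot\|_\infty$ are the Euclidean and maximum norms, $\one$ is the vector of ones, and $[a]_+=\max\{a,0\}$. A maximum over an empty set is omitted. The letters $c$ and $C$ denote positive constants that do not depend on time and may change from line to line. Differential inequalities for locally Lipschitz functions hold almost everywhere.

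\section{PRELIMINARIES}
\subsection{Graph \& Strong Components}
Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a fixed, weakly connected digraph without self-loops on $\mathcal V=\{1,\dots,N\}$. An edge $k=(j,i)$ means that agent $i$ senses agent $j$. Let $\mathcal E_i$ be the set of edges ending at $i$, and let $\mathcal N_i=\{j:(j,i)\in\mathcal E\}$. The incidence matrix $E$ and the Laplacian $L$ are defined by
\[
(E^\top y)_k=y_j-y_i\quad\text{for }k=(j,i),\qquad (Ly)_i=\sum_{j\in\mathcal N_i}(y_i-y_j).
\]
A \emph{strong component} is a maximal set of nodes that can all reach one another along directed paths.

\begin{definition}
A \emph{parent} of a strong component $\mathcal C$ is a node outside $\mathcal C$ that is sensed by at least one node of $\mathcal C$.
\end{definition}

The following facts are standard.

\begin{lemma}[see \cite{renbeard}]\label{Lgraph}
Let $\mathcal G$ contain a directed spanning tree, and let $K$ be diagonal and positive definite. Then zero is an algebraically simple eigenvalue of $KL$, with eigenvector $\one$, and all other eigenvalues have positive real parts. Moreover, $p^\top L=0$ for some entrywise nonnegative $p$ with $p^\top\one=1$.
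\end{lemma}

For such a graph, variation of constants shows that the solutions of $\dot y=-KLy+g(t)$ satisfy
\begin{equation}\label{iss}
\|E^\top y(t)\|\le Ce^{-ct}\|E^\top y(0)\|+C\int_0^te^{-c(t-\tau)}\|g(\tau)\|\,d\tau .
\end{equation}

\subsection{Problem Statement}
As in \cite{li}, the agents obey
\begin{equation}\label{plant}
\dot x_{i,q}=x_{i,q+1}\quad(q=1,\dots,n-1),\qquad \dot x_{i,n}=u_i+\varphi_i^\top(\overline x_i)\theta_i .
\end{equation}
Here $n\ge2$, $\overline x_i=[x_{i,1},\dots,x_{i,n}]^\top\in\mathbb R^n$, the function $\varphi_i$ is known and locally Lipschitz, and the constant vector $\theta_i$ is unknown. Agent $i$ measures $\overline x_i$ and $\overline x_j-\overline x_i$ for $j\in\mathcal N_i$. The controller of \cite{li} uses the same measurements.

Each edge $k=(j,i)$ has a desired offset $e_k^d$, known to agent $i$, and a formation error $\tilde e_k=x_{j,1}-x_{i,1}-e_k^d$. The formation is realizable, that is, $e^d=E^\top p^d$ for some $p^d$. The agents do not know $p^d$. For the analysis we put $y_i=x_{i,1}-p_i^d$, so that $\tilde e=E^\top y$.

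\textit{\textbf{Control Objective:}} Find controllers such that:
\begin{enumerate}
\item[$\mathcal O_1$:] the closed-loop solution exists on $[0,\infty)$, all states and inputs are bounded, and $\tilde e(t)\to0$; and
\item[$\mathcal O_2$:] every $\tilde e_k$ satisfies its performance bound \eqref{bound} for all $t\ge0$.
\end{enumerate}

Our graph condition is the following.

\begin{assumption}\label{A1}
Every strong component of $\mathcal G$ has at most one parent.
\end{assumption}

The parent may be sensed by any number of agents of the component. Under Assumption~\ref{A1}, contracting the strong components gives a weakly connected acyclic digraph with in-degrees at most one, which is a directed tree. Hence $\mathcal G$ contains a directed spanning tree.

Directed trees and all strongly connected digraphs satisfy Assumption~\ref{A1}. This includes the three cases of \cite{li}, where an undirected edge is read as two opposite edges carrying the same constraint.

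\section{Performance Transformation and Adaptive Gain}
\subsection{Unified Performance Function}
We use the bounds of \cite{li}. Let $\mathcal P_k:(-\iota,\iota)\to\mathbb R$ be an odd $C^1$ bijection with positive derivative, and set $\mathcal P_k(\pm\iota)=\pm\infty$. An example with $\iota=1$ is $\mathcal P_k(a)=a/\sqrt{1-a^2}$. The requirement on edge $k$ is
\begin{equation}\label{bound}
\mathcal P_k(-\underline\delta_k\beta_k(t))<\tilde e_k(t)<\mathcal P_k(\overline\delta_k\beta_k(t)),\qquad
\beta_k(t)=(\beta_{k0}-\beta_{kf})e^{-\lambda_kt}+\beta_{kf},
\end{equation}
where $0<\underline\delta_k,\overline\delta_k\le1$, $0<\beta_{kf}<\beta_{k0}\le\iota$, and $\lambda_k>0$. The bound is \emph{global}, \emph{one-sided}, or \emph{asymmetric} according as two, one, or none of its ends are infinite at $t=0$. No relation is assumed between the bounds of different edges.

Define the \emph{margins}
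\begin{equation}\label{margin}
m_k^+=\overline\delta_k\beta_k-\mathcal P_k^{-1}(\tilde e_k),\qquad
m_k^-=\underline\delta_k\beta_k+\mathcal P_k^{-1}(\tilde e_k),\qquad m_k=\min\{m_k^+,m_k^-\}.
\end{equation}
Then \eqref{bound} is equivalent to $m_k>0$. An initial state is \emph{admissible} if $m_k(0)>0$ for all $k$. When all bounds are global, every initial state is admissible.

\subsection{Transmitting the Gain by Motion}
Put $\kappa=7n-10\ge4$ and $h(a)=([\sin2\pi a]_+)^2$. The function $h$ has a Lipschitz derivative. For each integer $a$, it equals $1$ at $a+\frac14$ and vanishes on $[a+\frac12,a+1]$.

Agent $i$ has a scalar gain $\omega_i$. Its \emph{pulse} $d_i$, and the \emph{level} $\ell_j$ that it reads from a neighbor $j$, are
\begin{equation}\label{pulse}
d_i=\omega_i^{\kappa+1}h(\omega_i),\qquad \ell_j=(1+|x_{j,n}|)^{1/(\kappa+1)}.
\end{equation}
The gain is kept above a demand $\nu_i$ by the law
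\begin{align}
\mu_i&=\max\Big\{(1+|x_{i,n}-d_i|)^{1/\kappa},\ \max_{k\in\mathcal E_i}\frac1{m_k}\Big\},\qquad
\nu_i=\max\Big\{\mu_i,\ \max_{j\in\mathcal N_i}(\ell_j-2)\Big\},\label{demand}\\
\dot\omega_i&=\omega_i^3d_i+\Big[\frac1{\omega_i-\nu_i}-1\Big]_+ .\label{gain}
\end{align}
The agent takes as $\omega_i(0)$ any integer larger than $\nu_i(0)$. Since $d_i=0$ at integer gains, $\nu_i(0)$ is determined by its own initial measurements.

We work on the domain $\mathcal D$ where $m_k>0$ and $\omega_i>\nu_i$ for all $k$ and $i$. There $\omega_i>1$, and \eqref{gain} gives
\begin{equation}\label{small}
\dot\omega_i\ge0,\qquad 0\le d_i\le\omega_i^{-3}\dot\omega_i .
\end{equation}
Thus a pulse at a large gain is tall but has a small time integral.

\begin{lemma}\label{Lchannel}
Along any solution in $\mathcal D$, every edge $(j,i)$ satisfies
\begin{equation}\label{channel}
\ell_j\le\omega_j+\tfrac12,\qquad \omega_j\le\omega_i+\max\{4,\omega_j(0)\}.
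\end{equation}
\end{lemma}

\textit{\textbf{Proof.}} Since $\omega_j>\mu_j$, we have $1+|x_{j,n}-d_j|<\omega_j^\kappa$. Hence
\[
1+|x_{j,n}|\le\omega_j^{\kappa+1}+\omega_j^\kappa\le(\omega_j+\tfrac12)^{\kappa+1},
\]
which is the first claim. Whenever $h(\omega_j)=1$, we also have $1+|x_{j,n}|\ge\omega_j^{\kappa+1}-\omega_j^\kappa\ge(\omega_j-1)^{\kappa+1}$, and so $\omega_i>\ell_j-2\ge\omega_j-3$.

If $\omega_j(t)\ge\omega_j(0)+1$, there is $t'\le t$ with $h(\omega_j(t'))=1$ and $\omega_j(t')\ge\omega_j(t)-1$. Then $\omega_i(t)\ge\omega_i(t')\ge\omega_j(t)-4$. Otherwise $\omega_j(t)<\omega_j(0)+1<\omega_j(0)+\omega_i(t)$. \hfill$\blacksquare$

\section{Controller Design and Stability Analysis}
\subsection{Controller Design}
The gain may rise arbitrarily fast, so we need feedback coefficients that tolerate rescaling. The next lemma, in the manner of \cite{praly}, supplies them. They depend only on $n$.

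\begin{lemma}\label{Lscale}
Let $D=\mathrm{diag}(0,1,\dots,n-2)$. There are numbers $c_2,\dots,c_n$ and a symmetric matrix $P>0$ such that the companion matrix $A$, with ones on the superdiagonal and last row $-[c_2,\dots,c_n]$, satisfies
\[
PA+A^\top P<0,\qquad PD+DP+\tfrac17P>0 .
\]
\end{lemma}

\textit{\textbf{Proof.}} In dimension one, take $A=-1$ and $P=1$. Suppose that $A,P,D$ work in dimension $l$, and let $-a^\top$ be the last row of $A$. For $(\chi,\chi')\in\mathbb R^l\times\mathbb R$, put $s=\chi'+a^\top\chi$ and $V=\chi^\top P\chi+\epsilon s^2$. Along $\dot\chi=D\chi$, $\dot\chi'=l\chi'$,
\[
\dot V+\tfrac17V=\chi^\top(PD+DP+\tfrac17P)\chi+\epsilon(2l+\tfrac17)s^2+2\epsilon s\,a^\top(D-lI)\chi .
\]
This form is positive definite for small $\epsilon>0$. Fix such an $\epsilon$.

The system $\dot\chi=A\chi+[0,\dots,0,s]^\top$, $\dot\chi'=-bs$ is in companion form. Along it, $\dot V$ equals $\chi^\top(PA+A^\top P)\chi-2\epsilon bs^2$ plus $s$ times a linear form independent of $b$. Hence $\dot V$ is negative definite for large $b$, which completes the induction. \hfill$\blacksquare$

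\textbf{Step 1 (virtual controls):} Agent $i$ forms
\[
\xi_{i,1}=\sum_{k\in\mathcal E_i}\tilde e_k=-(Ly)_i,\qquad \xi_{i,q}=\sum_{j\in\mathcal N_i}(x_{j,q}-x_{i,q})\quad(q=2,\dots,n).
\]
It has a controller state $\alpha_{i,1}$, with $\alpha_{i,1}(0)=0$, and computes
\begin{equation}\label{alpha}
\dot\alpha_{i,1}=\alpha_{i,2},\qquad
\alpha_{i,q+1}=-\omega_i\alpha_{i,q}+\omega_i^3\xi_{i,q+1}+\omega_i^4\xi_{i,q}\quad(q=1,\dots,n-1).
\end{equation}
By induction, $\dot\alpha_{i,q}=\alpha_{i,q+1}+\dot\omega_i\gamma_{i,q}$ for $q\le n-1$, where
\begin{equation}\label{gamma}
\gamma_{i,1}=0,\qquad \gamma_{i,q+1}=-\omega_i\gamma_{i,q}-\alpha_{i,q}+3\omega_i^2\xi_{i,q+1}+4\omega_i^3\xi_{i,q}.
\end{equation}
Also, $\sigma_i=\alpha_{i,1}-\omega_i^3\xi_{i,1}$ satisfies
\begin{equation}\label{sigma}
\dot\sigma_i=-\omega_i\sigma_i-3\omega_i^2\dot\omega_i\xi_{i,1}.
\end{equation}

\begin{remark}
To see the purpose of \eqref{alpha}, suppose that $\dot y_i=\alpha_{i,1}$ and that all gains equal a constant $\omega$. Then $(\frac d{dt}+\omega^3L)(\dot y+\omega y)=0$. The entries of $\dot y+\omega y$ agree quickly, and afterwards $\dot{\tilde e}_k\approx-\omega\tilde e_k$ on every edge. This motion is compatible with all the bounds at once.
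\end{remark}

\textbf{Step 2 (reference model):} Agent $i$ runs a reference model with $r_{i,q}(0)=x_{i,q}(0)$. With $z_{i,q}=r_{i,q}-\alpha_{i,q-1}$ for $q=2,\dots,n$, the model is
\begin{equation}\label{ref}
\dot r_{i,q}=r_{i,q+1}\ \ (1\le q\le n-2),\qquad
\dot r_{i,n-1}=r_{i,n}+d_i,\qquad
\dot r_{i,n}=\alpha_{i,n}-\sum_{q=2}^nc_q\,\omega_i^{7(n+1-q)}z_{i,q}.
\end{equation}
Let $Z_i$ have the entries $\omega_i^{-7(q-2)}z_{i,q}$, $q=2,\dots,n$. Differentiation gives
\begin{equation}\label{Z}
\dot Z_i=\omega_i^7AZ_i-7\frac{\dot\omega_i}{\omega_i}DZ_i+f_i,\qquad
|f_{i,q}|\le\omega_i^{-7(q-2)}\dot\omega_i|\gamma_{i,q-1}|+d_i .
\end{equation}
By Lemma~\ref{Lscale}, the norm $U_i=(Z_i^\top PZ_i)^{1/2}$ obeys
\begin{equation}\label{U}
\dot U_i\le-cU_i+\frac{\dot\omega_i}{2\omega_i}U_i+C\|f_i\| .
\end{equation}

\textbf{Step 3 (adaptive tracking):} Let
\[
w_{i,q}=x_{i,q}-r_{i,q}\ \ (q<n),\qquad w_{i,n}=x_{i,n}-r_{i,n}-d_i,\qquad s_i=\sum_{q=1}^n\binom{n-1}{q-1}w_{i,q}.
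\]
Then $\dot w_{i,q}=w_{i,q+1}$ for $q<n$, so $s_i=(\frac d{dt}+1)^{n-1}w_{i,1}$. For any symmetric $\Gamma_i>0$, set
\begin{align}
u_i&=\dot r_{i,n}+\dot d_i-s_i-\sum_{q=1}^{n-1}\binom{n-1}{q-1}w_{i,q+1}-\varphi_i^\top\hat\theta_i,\label{u}\\
\dot{\hat\theta}_i&=\Gamma_i\varphi_is_i,\qquad\hat\theta_i(0)=0.\label{adapt}
\end{align}
Here $\dot r_{i,n}$ and $\dot d_i$ stand for the explicit expressions obtained from \eqref{ref}, \eqref{pulse}, and \eqref{gain}. No measured signal is differentiated, and no controller state of another agent is used. With $\tilde\theta_i=\theta_i-\hat\theta_i$, we obtain
\begin{equation}\label{lyap}
\dot s_i=-s_i+\varphi_i^\top\tilde\theta_i,\qquad
\frac d{dt}\big(s_i^2+\tilde\theta_i^\top\Gamma_i^{-1}\tilde\theta_i\big)=-2s_i^2 .
\end{equation}

\subsection{Stability Analysis}
\begin{theorem}\label{T1}
Consider the MAS \eqref{plant} with $n\ge2$ under Assumption~\ref{A1}, with arbitrary bounds \eqref{bound} and arbitrary $\theta_i$. For every admissible initial state, the controller \eqref{gain}, \eqref{alpha}, \eqref{ref}, \eqref{u}, \eqref{adapt} produces a unique solution, which achieves $\mathcal O_1$ and $\mathcal O_2$. Moreover, $\inf_{t\ge0}m_k(t)>0$ on every edge, every position $x_{i,1}$ converges, and $x_{i,q}\to0$ for $q\ge2$.
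\end{theorem}

\textit{\textbf{Proof.}} Phase I collects the bounds that hold on the maximal interval of existence. Phase II shows that the gains are bounded there. Phase III extends the solution to $[0,\infty)$ and proves convergence. Constants may depend on the solution under consideration.

\medskip
\textit{\textbf{Phase I.}} On the relatively open domain $\mathcal D$, the closed-loop vector field is continuous in $t$ and locally Lipschitz in the state. The initial point lies in $\mathcal D$. Hence there is a unique maximal solution on an interval $[0,\tm)$, and it leaves every compact subset of $\mathcal D$ if $\tm<\infty$ \cite[Appendix C]{sontag}. Below, ``bounded'' and ``integrable'' refer to $[0,\tm)$.

Fix $t'\in(0,\tm)$. Each $\tilde e_k$ is continuous on $[0,t']$, and $|\tilde e_k|\le\mathcal P_k(\beta_k(t'))<\infty$ afterwards. Thus $\tilde e$, all $\xi_{i,1}$, and all differences $y_i-y_j$ are bounded.

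By \eqref{lyap}, $s_i$ and $\hat\theta_i$ are bounded and $s_i^2$ is integrable. Since $s_i=(\frac d{dt}+1)^{n-1}w_{i,1}$, all $w_{i,q}$ are bounded.

\medskip
\textit{\textbf{Phase II.}} We claim that $\omega_i$, all $\alpha_{i,q}$ and $z_{i,q}$, and $x_{i,2},\dots,x_{i,n}$ are bounded for every $i$. We treat the strong components in topological order.

Fix a component $\mathcal C$. If it has a parent $v$, then $x_{v,2},\dots,x_{v,n}$ are bounded by induction. If it has none, read $y_v$ and $x_{v,2}$ as zero. In this phase, vectors are indexed by $\mathcal C$. Put
\[
\Omega=\frac1{|\mathcal C|}\sum_{i\in\mathcal C}\omega_i,\qquad W=\mathrm{diag}[\omega_i],\qquad
U(t)=1+\max_{i\in\mathcal C}\ \max_{\tau\le t}U_i(\tau).
\]
Both $\Omega$ and $U$ are nondecreasing. Applying Lemma~\ref{Lchannel} along paths in $\mathcal C$, and using \eqref{small}, gives
\begin{equation}\label{close}
|\omega_i-\Omega|\le C,\qquad c\Omega\le\omega_i\le C\Omega,\qquad \dot\omega_i\le C\dot\Omega,\qquad d_i\le C\Omega^{-3}\dot\Omega .
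\end{equation}

Let $M$ be the principal submatrix of $L$ on $\mathcal C$. The entry $(M\one)_i$ is $1$ if $i$ senses $v$, and $0$ otherwise. Write $\alpha=[\alpha_{i,1}]$ and $g=[x_{i,2}-\alpha_{i,1}-x_{v,2}]$. Because there is at most one parent,
\begin{equation}\label{block}
[\xi_{i,1}]=-M(y-y_v\one),\qquad \dot\alpha=-W\alpha-W^3M(\alpha+g)+W^4[\xi_{i,1}].
\end{equation}
The difference $x_{i,2}-\alpha_{i,1}$ equals $z_{i,2}+w_{i,2}$, plus $d_i$ when $n=2$. Therefore
\begin{equation}\label{g}
\|g\|\le C(U+\Omega^{-3}\dot\Omega).
\end{equation}

\emph{(a) Polynomial bounds.} The matrix $M$ has nonpositive off-diagonal entries and nonnegative row sums. Hence $\alpha_{i,1}(M\alpha)_i\ge0$ at every index where $|\alpha_{i,1}|$ is largest. From \eqref{close}--\eqref{g},
\[
\frac d{dt}\|\alpha\|_\infty\le-c\Omega\|\alpha\|_\infty+C(\Omega^4+\Omega^3U)+C\dot\Omega .
\]
The right side is at most $C\dot\Omega$ whenever $\|\alpha\|_\infty$ exceeds a fixed multiple of the nondecreasing function $\Omega^3+\Omega^2U$. Consequently,
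\begin{equation}\label{alphabound}
\|\alpha\|\le C(\Omega^3+\Omega^2U).
\end{equation}

Next, for $i\in\mathcal C$ and $1\le q\le n-1$,
\begin{equation}\label{poly}
|\alpha_{i,q}|\le C\Omega^{7q-4}U,\qquad|\xi_{i,q}|\le C\Omega^{7q-7}U,\qquad|\gamma_{i,q}|\le C\Omega^{7q-9}U .
\end{equation}
For $q=1$, this follows from \eqref{alphabound} and Phase I. Suppose that it holds for some $q\le n-2$. For $j\in\mathcal C$ we have $x_{j,q+1}=\alpha_{j,q}+z_{j,q+1}+w_{j,q+1}$ and $|z_{j,q+1}|\le C\Omega^{7q-7}U$. Thus $|\xi_{i,q+1}|\le C\Omega^{7q-4}U$. Now \eqref{alpha} and \eqref{gamma} give $|\alpha_{i,q+1}|\le C\Omega^{7q-1}U$ and $|\gamma_{i,q+1}|\le C\Omega^{7q-2}U$. These three estimates imply \eqref{poly} for $q+1$.

By \eqref{Z}, \eqref{close}, and \eqref{poly}, $\|f_i\|\le C\Omega^{-2}\dot\Omega\,U$. Multiplying \eqref{U} by $\omega_i^{-1/2}$ and integrating yields
\[
U_i(t)\le C\Omega(t)^{1/2}\Big(1+\int_0^t\Omega^{-2}\dot\Omega\cdot\Omega^{-1/2}U\,d\tau\Big).
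\]
The right side is nondecreasing, so it also bounds $U(t)$ after $C$ is enlarged. Since $\int_0^t\Omega^{-2}\dot\Omega\,d\tau\le1$, Gronwall's inequality shows that $\Omega^{-1/2}U$ is bounded. Using \eqref{alphabound}, \eqref{poly}, and $x_{i,n}-d_i=\alpha_{i,n-1}+z_{i,n}+w_{i,n}$, we get
\begin{equation}\label{apriori}
U\le C\Omega^{1/2},\qquad\|\alpha\|\le C\Omega^3,\qquad|x_{i,n}-d_i|\le C\Omega^{\kappa-1/2}.
\end{equation}

If $\Omega$ is bounded, these estimates and \eqref{alpha} prove the claim for $\mathcal C$. For the rest of Phase II, suppose instead that $\Omega(t)\to\infty$ as $t\to\tm$.

\emph{(b) All errors contract at a common rate.} If $\mathcal C$ has no parent, then $M$ is the Laplacian of a strongly connected graph. In that case let $\Pi=I-\one p^\top$, with $p$ from Lemma~\ref{Lgraph} for that graph. If $\mathcal C$ has a parent, let $\Pi=I$. Lemma~\ref{Lgraph}, applied to the graph induced on $\mathcal C\cup\{v\}$, then shows that $-M$ is Hurwitz.

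In both cases $\Pi M=M\Pi=M$, and $-M$ is Hurwitz on the range of $\Pi$. Choose an inner product on that range with $\langle a,Ma\rangle_*\ge c\|a\|_*^2$. Define
\[
Y=\Pi(y-y_v\one),\qquad H=\Pi\alpha+\Omega Y .
\]
By Phase I, $Y$ is bounded. For an edge $k=(j,i)$ ending in $\mathcal C$, the error $\tilde e_k$ equals $Y_j-Y_i$ if $j\in\mathcal C$, and $-Y_i$ if $j=v$. From \eqref{block},
\begin{align}
\dot Y&=-\Omega Y+H+\Pi g,\label{Y}\\
\dot H&=-\Omega^3MH+\Pi\big[(\Omega^3I-W^3)MH+(\Omega I-W)(\alpha+W^3MY)+(\Omega I-W^3M)g\big]+\dot\Omega Y.\label{H}
\end{align}
By \eqref{close}, \eqref{g}, and \eqref{apriori}, the terms of \eqref{H} after the first have total norm at most $C(\Omega^2\|H\|_*+\Omega^{7/2}+\dot\Omega)$. Since $\Omega\to\infty$, there are $t_1<\tm$ and $C_1>0$ such that
\[
\frac d{dt}\|H\|_*\le-c\Omega^3\big(\|H\|_*-C_1\Omega^{1/2}\big)+C\dot\Omega\qquad(t\ge t_1).
\]
Thus $F=[\|H\|_*-C_1\Omega^{1/2}]_+$ satisfies $\dot F\le-c\Omega^3F+C\dot\Omega$ for $t\ge t_1$. This gives both $F\le C\Omega$ and
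\[
\frac d{dt}(\Omega^{-3}F)\le-cF+C\Omega^{-3}\dot\Omega .
\]
Put $\Delta=F+\Omega^{-3}\dot\Omega$. Using \eqref{Y} and integrating the last inequality, we find for every edge $k$ ending in $\mathcal C$ that
\begin{equation}\label{key}
|\dot{\tilde e}_k+\Omega\tilde e_k|\le C(\Omega^{1/2}+\Delta),\qquad
\int_{t_0}^{\tm}\Delta\,dt\le C\,\Omega(t_0)^{-2}\quad(t_1\le t_0<\tm).
\end{equation}
The constants here do not depend on $t_0$.

\emph{(c) The margins stay away from zero.} Let $m_*=\frac12\min_k\min\{\underline\delta_k\beta_{kf},\overline\delta_k\beta_{kf}\}$, and let $k$ end in $\mathcal C$. Since $\tilde e_k$ is bounded, $(\mathcal P_k^{-1})'(\tilde e_k)$ lies between two positive constants. If $m_k^+\le m_*$, then $\tilde e_k\ge\mathcal P_k(m_*)>0$, and \eqref{key} gives
\[
\dot m_k^+\ge c\Omega-C\Omega^{1/2}-C\Delta .
\]
After increasing $t_1$, we therefore have $\dot m_k^+\ge-C\Delta$ whenever $t\ge t_1$ and $m_k^+\le m_*$. The same argument applies to $m_k^-$.

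The definition of $\mathcal D$ gives $m_k>1/\omega_i\ge c/\Omega$ for $k\in\mathcal E_i$. Hence, for $t\ge t_0\ge t_1$,
\[
m_k(t)\ge\min\{c\,\Omega(t_0)^{-1},m_*\}-C\,\Omega(t_0)^{-2}.
\]
Fix $t_0$ so late that the right side is positive. It follows that $1/m_k$ is bounded on $[0,\tm)$.

\emph{(d) The gains stop.} By (c) and \eqref{apriori}, $\mu_i\le C\Omega^{1-1/(2\kappa)}$ for $i\in\mathcal C$. The level $\ell_v$ of a parent is bounded. Let $a$ be a large integer, exceeding all initial gains, and let $t_a$ be the first time at which some gain in $\mathcal C$ equals $a+1$.

On $[0,t_a]$, Lemma~\ref{Lchannel} gives $\ell_j-2\le a-\frac12$ for every neighbor $j\in\mathcal C$. If $a$ is large enough, then $\nu_i\le a-\frac12$ on $[0,t_a]$ for all $i\in\mathcal C$. On this time interval, both terms of \eqref{gain} therefore vanish whenever $\omega_i\in[a+\frac12,a+1]$. So no gain can reach $a+1$, contrary to the definition of $t_a$. Thus $\Omega$ is bounded, and the induction is complete.

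\medskip
\textit{\textbf{Phase III.}} From now on we use only Phase I, the claim of Phase II, and the existence of a spanning tree. Each $\omega_i$ increases to a finite limit $\omega_i^*$. Hence $\dot\omega_i$ and $d_i$ are integrable, and $m_k>1/\omega_i^*$ for $k\in\mathcal E_i$. By \eqref{sigma}, \eqref{Z}, and \eqref{U},
\begin{equation}\label{L1}
\frac d{dt}\big(U_i+|\sigma_i|\big)\le-c\big(U_i+|\sigma_i|\big)+C\dot\omega_i ,
\end{equation}
so $U_i$ and $\sigma_i$ are integrable.

\emph{(a) The positions are bounded.} We have $\dot r_{i,1}=-\omega_i^3(Ly)_i+\epsilon_i$, where $|\epsilon_i|\le|\sigma_i|+|z_{i,2}|+d_i$ is integrable. Take $p$ from Lemma~\ref{Lgraph} for the whole graph, and put
\[
\rho_i=\frac{p_i\omega_i^{-3}}{\sum_jp_j\omega_j^{-3}},\qquad \bar r=\sum_i\rho_ir_{i,1}.
\]
Since $p^\top L=0$ and $\sum_i\dot\rho_i=0$,
\[
\dot{\bar r}=\sum_i\dot\rho_i\,(r_{i,1}-r_{1,1})+\sum_i\rho_i\epsilon_i .
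\]
The differences $r_{i,1}-r_{1,1}$ are bounded by Phase I, and each $\dot\rho_i$ is integrable. Thus $\bar r$ converges, and all $r_{i,1}$ and $x_{i,1}$ are bounded.

The whole closed-loop state is now bounded. So are $\varphi_i(\overline x_i)$, $\dot s_i$, $\dot w_{i,n}$, $\dot r_{i,n}$, and $\dot m_k^\pm$. In particular, $x_{i,n}-d_i=r_{i,n}+w_{i,n}$ and $\mu_i$ are Lipschitz on $[0,\tm)$.

\emph{(b) The gain rates are bounded.} We show that $\inf(\omega_i-\nu_i)>0$, treating the agents in order of decreasing $\omega_i^*$. If this holds for an agent $j$, then $\dot\omega_j$ and $\dot d_j$ are bounded, so $x_{j,n}$ and $\ell_j$ are Lipschitz. By induction, therefore,
\[
\hat\nu_i=\max\Big\{\mu_i,\ \max_{j\in\mathcal N_i,\ \omega_j^*>\omega_i^*}(\ell_j-2)\Big\}
\]
is Lipschitz. Since $\hat\nu_i\le\nu_i$, the gap $b_i=\omega_i-\hat\nu_i$ is positive and satisfies $\dot b_i\ge1/b_i-C$. Hence $\inf b_i>0$.

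From some time on, $\omega_i\ge\omega_i^*-\frac12$. Every neighbor with $\omega_j^*\le\omega_i^*$ then has $\ell_j-2\le\omega_j^*-\frac32\le\omega_i-1$, by Lemma~\ref{Lchannel}. From that time on, $\omega_i-\nu_i\ge\min\{b_i,1\}$. On the preceding compact interval, $\omega_i-\nu_i$ is continuous and positive. This completes the induction.

If $\tm$ were finite, the solution would remain in a compact subset of $\mathcal D$. Hence $\tm=\infty$, $\mathcal O_2$ holds, and the inputs \eqref{u} are bounded.

\emph{(c) Convergence.} Barbalat's lemma gives $s_i\to0$ and $d_i\to0$, and hence $w_{i,q}\to0$. Inequality \eqref{L1} gives $U_i\to0$ and $\sigma_i\to0$. Since $Ly$ is bounded,
\[
\dot y=-\mathrm{diag}[(\omega_i^*)^3]\,Ly+o(1).
\]
By \eqref{iss}, $\tilde e\to0$, and then $x_{i,2}=\dot y_i\to0$. Because $\dot x_{i,n}$ is bounded, repeated use of Barbalat's lemma gives $x_{i,q}\to0$ for all $q\ge2$. Finally, $\bar r$, the weights $\rho_i$, and the differences $x_{i,1}-x_{j,1}$ all converge, so every position converges. \hfill$\blacksquare$

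\subsection{Graphs Outside Assumption \ref{A1}}
A \emph{design} on $\mathcal G$ is a rule that supplies controllers, and hence a closed-loop trajectory, for each choice of the bounds and of an admissible initial state.

\begin{definition}\label{Dlocal}
A design is \emph{local} if, for every agent $j$, the trajectory of $j$ depends on the bounds only through the edges that end at $j$ or at a node with a directed path to $j$.
\end{definition}

Any deterministic, well-posed scheme is local if each bound is given only to the agent that senses the edge and signals travel only along edges. The controllers may be dynamic or discontinuous. They may know the graph and all $\theta_i$, and they may send arbitrary messages along the edges. The controller of Theorem~\ref{T1} is local.

\begin{theorem}\label{T2}
Let $n\ge2$. A weakly connected digraph admits a local design achieving $\mathcal O_1$ and $\mathcal O_2$ for all bounds \eqref{bound} and all admissible initial states if and only if it satisfies Assumption~\ref{A1}. The condition remains necessary if only $\mathcal O_2$ is required and only global bounds are considered.
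\end{theorem}

\textit{\textbf{Proof.}} Sufficiency is Theorem~\ref{T1}. For necessity, let a strong component $\mathcal C$ have distinct parents $a$ and $b$, and suppose that a local design achieves $\mathcal O_2$ for all global bounds. Choose any global bounds and an initial state with $y_a(0)\ne y_b(0)$. By continuity, $\epsilon=|y_a(T)-y_b(T)|>0$ for some $T>0$.

On the edges ending in $\mathcal C$, increase $\lambda_k$ and decrease $\beta_{kf}$ until $\mathcal P_k(\beta_k(T))<\epsilon/N$. The bounds remain global, so the initial state remains admissible. No node of $\mathcal C$ has a directed path to a parent of $\mathcal C$, since that parent would then belong to $\mathcal C$. By locality, $y_a$ and $y_b$ are unchanged.

Take an edge from $a$ into $\mathcal C$, an edge from $b$ into $\mathcal C$, and a path in $\mathcal C$ between their terminal nodes. These are fewer than $N$ edges, all ending in $\mathcal C$. Adding their constraints at time $T$ gives $|y_a(T)-y_b(T)|<\epsilon$, a contradiction. \hfill$\blacksquare$

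This obstruction disappears on compact sets of data once a single number is shared.

\begin{theorem}\label{T3}
Let $n\ge2$, let $\mathcal G$ contain a directed spanning tree, and fix the offsets, the bounds \eqref{bound}, and the matrices $\Gamma_i$. Let $\mathcal K$ be a compact set of pairs consisting of an admissible initial state and a parameter vector $(\theta_1,\dots,\theta_N)$. Then, for every sufficiently large integer $\omega$, the controller with $\omega_i(0)=\omega$ for all $i$ satisfies the conclusions of Theorem~\ref{T1} for all data in $\mathcal K$. The gains remain constant and no pulse occurs.
\end{theorem}

\textit{\textbf{Proof.}} First consider the loop with $\omega_i\equiv\omega$ and $d_i\equiv0$. In this proof, constants are uniform over $\mathcal K$ and independent of $\omega$. Since $w_{i,q}(0)=0$, \eqref{lyap} gives $|w_{i,q}|+\|\hat\theta_i\|\le C$. The remaining controller states solve a linear system with bounded input, so the solution exists for all $t\ge0$.

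By \eqref{alpha}, $\alpha_{i,1}(0)=0$ and $|\alpha_{i,q}(0)|\le C\omega^{q+2}$. Thus $\|Z_i(0)\|\le C$. As $\dot Z_i=\omega^7AZ_i$, we have $\|Z_i(t)\|\le C$ for all $t$.

Put $\tilde y=y-e^{-\omega t}y(0)$. Equation \eqref{sigma} gives $[\alpha_{i,1}]=-\omega^3L\tilde y$, and therefore
\[
\dot{\tilde y}=-\omega^3L\tilde y+[z_{i,2}+w_{i,2}]+\omega e^{-\omega t}y(0),\qquad\tilde y(0)=0 .
\]
Applying \eqref{iss} in the time variable $\omega^3t$ yields
\begin{equation}\label{homothety}
\|\tilde e(t)-e^{-\omega t}\tilde e(0)\|\le C\omega^{-2},\qquad|\alpha_{i,1}|\le C\omega .
\end{equation}
The induction leading to \eqref{poly} now applies on all of $\mathcal V$, with $\Omega=\omega$ and $U\le C$. It gives $|x_{i,n}|\le C\omega^{\kappa-1}$.

By compactness, there are $m_0,t_0>0$ with the following properties. For $t\le t_0$, every error value between $0$ and $\tilde e_k(0)$ has margin at least $2m_0$. The value $0$ has margin at least $2m_0$ at all times. For $t\ge t_0$, \eqref{homothety} gives $|\tilde e_k|\le C(e^{-\omega t_0}+\omega^{-2})$. Together with \eqref{homothety} on $[0,t_0]$, this shows that $m_k\ge m_0$ on $[0,\infty)$ once $\omega$ is large.

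Consequently, $\nu_i\le C\omega^{1-1/\kappa}\le\omega-1$ for large $\omega$. Both terms of \eqref{gain} then vanish, so this trajectory is the solution of the actual closed loop. It satisfies the claim of Phase II, and Phase III completes the proof. \hfill$\blacksquare$

\section{EXAMPLES}
\subsection{Sensing Graphs}
The ring $1\to2\to3\to4\to5\to1$ with the chord $1\to3$ is strongly connected. Theorem~\ref{T1} applies, although agent $3$ must respect independent bounds relative to two agents that do not sense it. The theorem also covers a ring $2\to3\to4\to5\to2$ in which agents $2$ and $4$ both sense a leader $1$. Neither graph is covered by \cite{restrepo,li}.

In the graph with edges $1\to2$, $1\to3$, and $2\to3$, the component $\{3\}$ has two parents. No local design works for all bounds, but Theorem~\ref{T3} applies. Either deleting $1\to3$ or adding $3\to2$ restores Assumption~\ref{A1}. Thus solvability is not monotone in the edge set. Among weakly connected acyclic digraphs, exactly the directed trees satisfy the assumption.

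\subsection{First-order Agents}
The pulses need a measured state that can be large while the position hardly moves. The restriction $n\ge2$ in Theorem~\ref{T1} cannot be dropped for controllers of the present kind.

Take $\dot x_{i,1}=u_i$ on the ring with a chord, with global bounds on the edges not ending at $3$. Let $y_1(0)=1$, $y_2(0)=-1$, and $y_3(0)=0$. Suppose that the agents other than $3$ use finite-dimensional controllers that depend on agent $3$ only through its position and whose equations are continuous near the initial point. Then there are $B>0$ and $\epsilon\in(0,1)$, independent of the bounds on $\mathcal E_3$, such that $|\dot y_1|,|\dot y_2|\le B$ as long as $t\le\epsilon$ and $|y_3|\le\epsilon$.

Let $T=\min\{\epsilon,\epsilon/(2B)\}$. Give both edges of $\mathcal E_3$ a symmetric bound $|\tilde e_k|<\psi(t)$ of the form \eqref{bound}, with $\psi(0)=1+\epsilon/2$ and $\psi(T)<\frac12$. If the constraints hold, then $y_1-\psi<y_3<y_2+\psi$. By continuity, this keeps $|y_3|<\epsilon$ on $[0,T]$. Hence
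\[
y_1(T)-y_2(T)\ge2-2BT>1>2\psi(T),
\]
which contradicts the two constraints.

\section{Conclusion}
For integrator chains of order at least two with matched parametric uncertainty, local designs can enforce all unified relative error bounds exactly when every strong component of the weakly connected sensing graph has at most one parent. Under this condition, sensing alone suffices. On every other digraph with a spanning tree, one shared gain suffices on compact sets of admissible data.

These results establish solvability under exact, delay-free measurements and unconstrained inputs. The exponents in the controller were chosen for the proof. The inputs are bounded along each solution but may be very large, and no numerical study is reported. The effects of noise, delay, and saturation remain to be studied.

\end{document}
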